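\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]

\title{\textbf{A short proof of uniform polynomial stability for a viscous midpoint scheme with bounded damping}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the midpoint scheme with numerical viscosity for second order evolution equations with bounded damping. A theorem of Hajjej states that a uniform weak observability inequality for the undamped scheme implies polynomial decay of the discrete energy, uniformly in the time step, for data in the domain of the generator. We give a short, self-contained proof, in which a modified energy is estimated over a single time step. The proof needs only the weak observability of the continuous system, which follows from the discrete hypothesis, and it uses no spectral gap condition.
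\end{abstract}

\section{Introduction}

Throughout, $X$ and $Y$ are real Hilbert spaces, $\mathcal A:D(\mathcal A)\to X$ is self-adjoint and positive with compact inverse, and $\mathcal B:Y\to X$ is bounded. We study time discretizations of the damped equation
\begin{equation}\label{second}
\ddot w+\mathcal Aw+\mathcal B\mathcal B^*\dot w=0,\qquad w(0)=w_0,\quad \dot w(0)=w_1 .
\end{equation}
For $s\in\mathbb R$, let $X_s$ be the space of the Hilbert scale of $\mathcal A$ with norm $\|\mathcal A^s\cdot\|_X$. The energy space is $H=X_{1/2}\times X$, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. In terms of $z=(w,\dot w)$, equation \eqref{second} reads
\[
\dot z=Lz,\qquad L=A-BB^*,\qquad
A=\begin{pmatrix}0&I\\-\mathcal A&0\end{pmatrix},\qquad
B=\begin{pmatrix}0\\ \mathcal B\end{pmatrix}.
\]
The operator $A$ is skew-adjoint with compact inverse. Its domain $D(A)=X_1\times X_{1/2}$ has norm $\|u\|_{D(A)}=\|Au\|$.

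Fix $\beta>-\frac12$ and put
\[
\alpha=1+2\beta>0,\qquad
\|u\|_*=\|u\|_{X_{-\beta}\times X_{-\beta-1/2}}=\|(-A^2)^{-\alpha/2}u\| .
\]
The undamped system is called \emph{weakly observable} if there are $T,c>0$ such that
\begin{equation}\label{obs}
c\|u\|_*^2\le\int_0^T\|B^*e^{tA}u\|_Y^2\,dt\qquad\text{for all }u\in D(A).
\end{equation}
In that case the energy of solutions of \eqref{second} with data in $D(A)$ is $O(t^{-1/\alpha})$, see \cite{AT}. We want the same rate for a time-discrete scheme, with a constant that does not depend on the time step.

Spurious high frequencies can destroy such uniformity, and numerical viscosity is a standard cure. For space discretizations we refer to \cite{RTT} in the exponential case and to \cite{ANVW} in the polynomial case. The time discretization considered here is that of Ervedoza and Zuazua \cite{EZ}, who proved uniform exponential decay under exact observability. Nonlinear dampings are treated in \cite{APT}, also under exact observability. Weak observability is transferred to conservative schemes with filtered data in \cite[Section 5.3]{EZ2}, by transmutation.

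The closest work is that of Hajjej \cite{H}, whose main theorem we prove. That paper follows the plan of \cite{EZ}. It first derives a discrete weak observability inequality under a spectral gap condition, using discrete Ingham inequalities, a splitting into low and high frequencies, and Gr\"onwall's lemma. It then compares the damped and undamped schemes on a time interval of fixed length, interpolates, and iterates by means of a lemma on sequences from \cite{AT}. Our proof differs in three respects.

\begin{enumerate}
\item[i)] From \eqref{obs} we build one equivalent scalar product on $H$, independent of the time step, and we write the energy identity of the scheme in it. The rest of the argument concerns one step of the damped scheme. There is no frequency splitting and no comparison of two schemes.

\item[ii)] Only \eqref{obs} is needed, and it follows from the discrete hypothesis of \cite{H} by letting the step tend to zero. The same proof therefore gives the whole passage from continuous observability to uniform discrete decay, without Ingham inequalities and without a gap condition.

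\item[iii)] The iteration in \cite{H} tacitly uses a bound for the discrete solution in $D(A)$, uniform in time and in the step. Such a bound needs an argument, because the viscous step does not commute with $L$ in general. We prove a bound for the midpoint values (Lemma \ref{reg}), which is enough.
\end{enumerate}

The tools are classical. Exponentially weighted Gramians and their Lyapunov identity come from the theory of rapid stabilization \cite{S,K,U}, where they serve to design feedbacks. Here a Gramian is the correction term in the perturbed energy method, for which see \cite{HZ}. The compatibility of the midpoint rule with quadratic Lyapunov functions is well known; see \cite{W,AEMN} for related work on the Cayley transform, and \cite{PSV} for a Lyapunov condition for polynomial stability of semigroups. Interpolating between a weak norm and the graph norm is the usual way to obtain the rate \cite{R,AT}. What we add is the observation that the Gramian correction makes $L$ strictly dissipative while keeping the viscosity $A^2$ dissipative. As in \cite{H}, the operator $B$ has to be bounded.

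Section 2 presents the scheme and constructs the scalar product. Section 3 states and proves the main result. Section 4 gives two applications, and Section 5 contains some comments.

In Sections 2 and 3, the letter $C$ stands for positive constants that depend only on $T$, $c$, $\beta$ and upper bounds for $\|B\|$ and $\|A^{-1}\|$. In particular $\|u\|\le C\|Au\|$. For a symmetric bilinear form $p$ we write $p(u)=p(u,u)$.

\section{Observability and a modified energy for time-discrete systems}

Let $h=\Delta t\in(0,1)$ be the time step and $t_k=kh$. The scheme of \cite{EZ,H} is
\begin{equation}\label{scheme}
\frac{\tilde z^{k+1}-z^k}{h}=L\Big(\frac{z^k+\tilde z^{k+1}}2\Big),\qquad
\frac{z^{k+1}-\tilde z^{k+1}}{h}=h^2A^2z^{k+1},\qquad k\ge0,
\end{equation}
and its energy is $E^k=\frac12\|z^k\|^2$. In terms of the midpoint $m^k=\frac12(z^k+\tilde z^{k+1})$ it becomes
\begin{equation}\label{step}
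z^k=m^k-\tfrac h2Lm^k,\qquad
\tilde z^{k+1}=m^k+\tfrac h2Lm^k=z^{k+1}-h^3A^2z^{k+1}.
\end{equation}
The operators $L$ and $A^2$ are maximal dissipative, with
\begin{equation}\label{diss}
\langle Lu,u\rangle=-\|B^*u\|_Y^2,\qquad \langle A^2u,u\rangle=-\|Au\|^2 .
\end{equation}
So $(I-\frac h2L)^{-1}$ and $R=(I-h^3A^2)^{-1}$ are contractions, and every $z^k\in H$ determines
\[
m^k=(I-\tfrac h2L)^{-1}z^k\in D(A),\qquad z^{k+1}=R\tilde z^{k+1}\in D(A^2).
\]

Let $p$ be any symmetric bilinear form on $H$. Expand $p(z^k)-p(\tilde z^{k+1})$ and $p(\tilde z^{k+1})-p(z^{k+1})$ by means of \eqref{step}, and add. This gives
\begin{equation}\label{energy}
p(z^k)-p(z^{k+1})=-2h\,p(Lm^k,m^k)-2h^3p(A^2z^{k+1},z^{k+1})+h^6p(A^2z^{k+1}).
\end{equation}
For $p=\langle\cdot,\cdot\rangle$ this is the energy identity of \cite{EZ}. Together with \eqref{diss}, it shows that the linear map $z^k\mapsto z^{k+1}$ is a contraction of $H$.

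Let $(u^k,\tilde u^{k+1})$ denote the solution of the undamped scheme, that is, of \eqref{scheme} with $A$ in place of $L$. The hypothesis of the main theorem of \cite{H} is that, for all $u^0\in D(A)$,
\begin{equation}\label{dobs}
c\|u^0\|_*^2\le h\sum_{t_k\in[0,T]}\Big(\Big\|B^*\frac{u^k+\tilde u^{k+1}}2\Big\|_Y^2
+h^2\|Au^{k+1}\|^2+h^5\|A^2u^{k+1}\|^2\Big),
\end{equation}
where $T,c>0$ do not depend on $h$.

\begin{lem}\label{limit}
If \eqref{dobs} holds along a sequence $h\to0$, then \eqref{obs} holds with the same $T$ and $c$.
\end{lem}

\begin{proof}
Let $V_n$ be the span of the first $n$ eigenvectors of $\mathcal A$, and fix $u^0\in V_n\times V_n$. This space is finite dimensional and invariant under $A$. On it, one step of the undamped scheme is a contraction of the form $e^{hA}+O(h^2)$. Hence $u^k$, $\tilde u^{k+1}$ and $u^{k+1}$ are all equal to $e^{t_kA}u^0+O(h)$, uniformly for $t_k\le T$. As $h\to0$, the first term on the right of \eqref{dobs} therefore gives the integral in \eqref{obs}, while the other two contribute $O(h^2)$. Such $u^0$ are dense in $H$, and both sides of \eqref{obs} are continuous on $H$.
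\end{proof}

We now choose the form to be used in \eqref{energy}.

\begin{pro}\label{form}
Assume \eqref{obs}. There is a scalar product $p$ on $H$ such that $\|u\|^2\le p(u)\le C\|u\|^2$ and
\begin{equation}\label{strict}
-p(Lu,u)\ge C^{-1}\|u\|_*^2\quad(u\in D(A)),\qquad
-p(A^2u,u)\ge\|Au\|^2\quad(u\in D(A^2)).
\end{equation}
\end{pro}

\begin{proof}
Consider the Gramian
\[
q(u,v)=\int_0^\infty e^{-2t}\langle B^*e^{tA}u,B^*e^{tA}v\rangle_Y\,dt .
\]
We have $0\le q(u)\le C\|u\|^2$ on $H$, and \eqref{obs} gives $q(u)\ge ce^{-2T}\|u\|_*^2$ on $D(A)$. An integration by parts shows that
\[
q(Au,v)+q(u,Av)=2q(u,v)-\langle B^*u,B^*v\rangle_Y,\qquad u,v\in D(A).
\]
Take first $v=u$. Since $2q(BB^*u,u)\le q(u)+q(BB^*u)$, we get
\[
2q(Lu,u)=2q(u)-\|B^*u\|_Y^2-2q(BB^*u,u)\ge q(u)-C\|B^*u\|_Y^2 .
\]
Take next $v=Au$, with $u\in D(A^2)$. Since $\|u\|\le C\|Au\|$, we get
\[
q(A^2u,u)=2q(u,Au)-q(Au)-\langle B^*u,B^*Au\rangle_Y\ge-C\|Au\|^2 .
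\]
Put $p=N\langle\cdot,\cdot\rangle-q$. Then $(N-C)\|u\|^2\le p(u)\le N\|u\|^2$ and, by \eqref{diss},
\[
-2p(Lu,u)\ge q(u)+(2N-C)\|B^*u\|_Y^2,\qquad -p(A^2u,u)\ge(N-C)\|Au\|^2 .
\]
It remains to take $N=C+1$, with $C$ the largest of the constants above.
\end{proof}

\section{Polynomial stability via the modified energy and main result}

Case (a) of the following theorem is \cite[Theorem 3.1]{H}.

\begin{teo}\label{main}
Let $T,c>0$ and $\beta>-\frac12$. Assume one of the following:
\begin{enumerate}
\item[(a)] the discrete inequality \eqref{dobs} holds for all $0<h<1$ and all $u^0\in D(A)$;
\item[(b)] the continuous inequality \eqref{obs} holds.
\end{enumerate}
Then there is $M>0$ such that, for all $0<h<1$ and all $z^0\in D(A)$, the solution of \eqref{scheme} satisfies
\begin{equation}\label{decay}
E^k\le\frac{M}{(1+t_k)^{\frac1{1+2\beta}}}\,\|z^0\|_{D(A)}^2,\qquad k\ge0 .
\end{equation}
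The constant $M$ depends only on $T$, $c$, $\beta$ and upper bounds for $\|B\|$ and $\|A^{-1}\|$.
\end{teo}

For the continuous equation, $\|\dot z\|$ is nonincreasing and therefore $\|Az\|$ stays bounded. We need the discrete version of this fact, which does not involve observability.

\begin{lem}\label{reg}
If $z^0\in D(A)$, then $\|Am^k\|\le C\|Az^0\|$ for all $k\ge0$ and $0<h<1$.
\end{lem}

\begin{proof}
Let $v^k=(z^{k+1}-z^k)/h$. Since a step of the scheme is a linear contraction, we have $\|v^k\|\le\|v^0\|$. Also $\|m^k\|\le\|z^k\|\le\|z^0\|$. By \eqref{step},
\begin{equation}\label{vel}
v^k=\tfrac1h(R-I)m^k+\tfrac12(R+I)Lm^k .
\end{equation}
The operator $R$ is self-adjoint, commutes with $A$, and satisfies $0\le R\le I$. Moreover $\|(R-I)u\|\le h\|Au\|$, because $h^3\mu^2/(1+h^3\mu^2)\le h^{3/2}\mu\le h\mu$ for $\mu\ge0$. Since $Lm^0=(I-\frac h2L)^{-1}Lz^0$, it follows that
\[
\|v^0\|\le\|Am^0\|+\|Lm^0\|\le2\|Lz^0\|+\|B\|^2\|z^0\|\le C\|Az^0\| .
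\]
Now take the scalar product of \eqref{vel} with $Am^k$. The first term on the right drops out, since $(R-I)A$ is skew-symmetric. We are left with
\[
\langle v^k,Am^k\rangle\ge\tfrac12\|Am^k\|^2-\|B\|^2\|m^k\|\,\|Am^k\| .
\]
Hence $\|Am^k\|\le2\|v^k\|+2\|B\|^2\|m^k\|\le C\|Az^0\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{limit} we may assume (b), and by homogeneity we may assume $\|Az^0\|=1$. Let $F_k=p(z^k)$, with $p$ from Proposition \ref{form}. By \eqref{energy} and \eqref{strict},
\begin{equation}\label{drop}
h\big(\|m^k\|_*^2+h^2\|Az^{k+1}\|^2\big)\le C(F_k-F_{k+1}).
\end{equation}
In particular $0\le F_{k+1}\le F_k\le F_0\le C$.

We next bound the left side of \eqref{drop} from below. Take the scalar product of the last equality in \eqref{step} with $z^{k+1}$. Since $L^*=-A-BB^*$, this gives
\[
\|z^{k+1}\|^2\le\big\langle m^k,\,z^{k+1}+\tfrac h2L^*z^{k+1}\big\rangle
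\le C\|m^k\|\big(\|z^{k+1}\|+h\|Az^{k+1}\|\big).
\]
By Young's inequality,
\[
F_{k+1}\le C\|z^{k+1}\|^2\le C\max\big\{\|m^k\|^2,\ h^2\|Az^{k+1}\|^2\big\}.
\]
If the maximum is $\|m^k\|^2$, then H\"older's inequality in an eigenbasis of $-A^2$ and Lemma \ref{reg} give
\[
F_{k+1}^{1+\alpha}\le C\|m^k\|^{2+2\alpha}\le C\|m^k\|_*^2\,\|Am^k\|^{2\alpha}\le C\|m^k\|_*^2 .
\]
Otherwise $F_{k+1}^{1+\alpha}\le CF_{k+1}\le Ch^2\|Az^{k+1}\|^2$. In both cases \eqref{drop} yields $hF_{k+1}^{1+\alpha}\le C(F_k-F_{k+1})$. By the mean value theorem we also have $F_k^{1+\alpha}-F_{k+1}^{1+\alpha}\le C(F_k-F_{k+1})$. As $h<1$, we conclude that
\[
hF_k^{1+\alpha}\le C(F_k-F_{k+1}).
\]

As long as $F_{k+1}>0$, the convexity of $x\mapsto x^{-\alpha}$ now gives
\[
F_{k+1}^{-\alpha}-F_k^{-\alpha}\ge\alpha F_k^{-1-\alpha}(F_k-F_{k+1})\ge h/C .
\]
Summing and using $F_0\le C$, we find that either $F_k=0$ or $F_k^{-\alpha}\ge(1+t_k)/C$. Since $E^k\le F_k$ and $\alpha=1+2\beta$, this proves \eqref{decay}.
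\end{proof}

\section{Applications}

\subsection{Two coupled wave equations in any dimension}

Let $\Omega\subset\mathbb R^d$ be a nonempty bounded open set. Let $(e_j)$ be an orthonormal basis of eigenfunctions of the Dirichlet Laplacian $-\Delta$, with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$. For $0<a<\lambda_1$ and $\gamma>0$, consider
\begin{equation}\label{waves}
\left\{
\begin{array}{ll}
u_{tt}-\Delta u+ay=0&\text{in }\Omega,\\
y_{tt}-\Delta y+au+\gamma y_t=0&\text{in }\Omega,\\
u=y=0&\text{on }\partial\Omega .
\end{array}\right.
\end{equation}
This is \eqref{second} with $X=L^2(\Omega)^2$, $Y=L^2(\Omega)$, $\mathcal A(u,y)=(-\Delta u+ay,-\Delta y+au)$ and $\mathcal Bf=(0,\sqrt\gamma f)$. The eigenvectors of $\mathcal A$ are $(\pm e_j,e_j)/\sqrt2$, with frequencies $\mu_j^\pm=\sqrt{\lambda_j\pm a}$.

The case $\Omega=(0,1)$ is \cite[Proposition 4.1]{H}. For $d\ge2$ the gap conditions of \cite{H} fail. Indeed, they allow only $O(s)$ frequencies below $s$, whereas comparison with a cube inside $\Omega$ gives at least a constant times $s^d$ of them for large $s$.

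\begin{pro}
If $0<a<\lambda_1$ and $\gamma>0$, the scheme \eqref{scheme} for system \eqref{waves} satisfies \eqref{decay} with $\beta=0$, uniformly for $0<h<1$ and $z^0\in D(A)$.
\end{pro}

\begin{proof}
We check \eqref{obs} with $T=1$ and $\beta=0$. The velocity of the undamped solution $e^{tA}z^0$ has coordinates $\operatorname{Re}(b_j^\pm e^{i\mu_j^\pm t})$ in the eigenbasis, for some $b_j^\pm\in\mathbb C$, and
\[
\|z^0\|_*^2=\sum_{j,\pm}\frac{|b_j^\pm|^2}{(\mu_j^\pm)^2},\qquad
\int_0^1\|B^*e^{tA}z^0\|_Y^2\,dt=\frac\gamma2\sum_j\int_0^1\Big(\operatorname{Re}\big[b_j^+e^{i\mu_j^+t}+b_j^-e^{i\mu_j^-t}\big]\Big)^2dt .
\]
Write $\mu_j^\pm=\nu_j\pm\varepsilon_j$, so that $\nu_j\to\infty$ and $\varepsilon_j=a/(2\nu_j)$. With $\xi=b_j^++b_j^-$ and $\eta=i\varepsilon_j(b_j^+-b_j^-)$, the $j$th integral equals
\[
G_j(\xi,\eta)=\int_0^1\Big(\operatorname{Re}\Big[e^{i\nu_jt}\Big(\xi\cos\varepsilon_jt+\eta\,\frac{\sin\varepsilon_jt}{\varepsilon_j}\Big)\Big]\Big)^2dt .
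\]
Each $G_j$ is a positive definite quadratic form on $\mathbb C^2\simeq\mathbb R^4$, because $\mu_j^+>\mu_j^->0$. By the Riemann--Lebesgue lemma, $G_j$ converges to $\frac12\int_0^1|\xi+\eta t|^2dt$, which is positive definite too. So there is $\kappa>0$, independent of $j$, such that
\[
G_j(\xi,\eta)\ge\kappa(|\xi|^2+|\eta|^2)\ge2\kappa\min\{1,\varepsilon_j^2\}\,\big(|b_j^+|^2+|b_j^-|^2\big).
\]
Since $\varepsilon_j\mu_j^\pm\to a/2$, summation over $j$ gives \eqref{obs}. Theorem \ref{main}(b) now applies.
\end{proof}

\subsection{Fully discrete spectral approximations}

Let $P_n$ be the orthogonal projection of $X$ onto the span $V_n$ of the first $n$ eigenvectors of $\mathcal A$. Replacing $(X,\mathcal A,\mathcal B)$ by $(V_n,\mathcal A|_{V_n},P_n\mathcal B)$ in \eqref{scheme} gives a fully discrete scheme.

\begin{pro}
Assume \eqref{obs}. The solutions of the fully discrete scheme satisfy \eqref{decay} with one constant $M$ for all $n\ge1$, $0<h<1$ and $z^0\in V_n\times V_n$.
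\end{pro}

\begin{proof}
The new undamped group and the new observation operator are the restrictions of $e^{tA}$ and $B^*$ to $V_n\times V_n$. So \eqref{obs} holds with the same $T$, $c$ and $\beta$, and the norms of $B$ and $A^{-1}$ do not increase. The constant in Theorem \ref{main} depends on nothing else.
\end{proof}

\section{Further comments}

\begin{enumerate}
\item It is asked in \cite[Section 5]{H} whether uniform polynomial decay holds under the generalized gap condition $\mu_{j+N}-\mu_j\ge N\gamma$ on the frequencies, with $N\ge3$. By Theorem \ref{main}(b) it holds whenever \eqref{obs} does, however the frequencies are distributed. Our argument bypasses the implication from \eqref{obs} to \eqref{dobs} and does not prove it.

\item Suppose that \eqref{dobs} is assumed only for $h$ in a set $J\subset(0,1)$. Then \eqref{decay} still holds uniformly for $h\in J$. If $\inf J=0$, Lemma \ref{limit} applies. If $\inf J=h_0>0$, the viscosity alone gives $\|z^{k+1}\|\le(1+h_0^3\|A^{-1}\|^{-2})^{-1}\|z^k\|$, and \eqref{decay} follows with $M$ depending also on $h_0$.

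\item The boundedness of $B$ is used throughout Sections 2 and 3, and linearity is used in Lemma \ref{reg}. Boundary feedbacks and semilinear equations, both mentioned in \cite{H}, are not covered here.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{ANVW} F. Abdallah, S. Nicaise, J. Valein and A. Wehbe, Uniformly exponentially or polynomially stable approximations for second order evolution equations and some applications, \emph{ESAIM Control Optim. Calc. Var.} 19 (2013), 844--887.

\bibitem{APT} F. Alabau-Boussouira, Y. Privat and E. Tr\'elat, Nonlinear damped partial differential equations and their uniform discretizations, arXiv:1506.04163.

\bibitem{AT} K. Ammari and M. Tucsnak, Stabilization of second order evolution equations by a class of unbounded feedbacks, \emph{ESAIM Control Optim. Calc. Var.} 6 (2001), 361--386.

\bibitem{AEMN} A. Arnold, S. Egger, V. Mehrmann and E. A. Nigsch, Connection of hypocoercivity and hypocontractivity via the Cayley transform, arXiv:2601.09656.

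\bibitem{EZ} S. Ervedoza and E. Zuazua, Uniformly exponentially stable approximations for a class of damped systems, \emph{J. Math. Pures Appl.} 91 (2009), 20--48.

\bibitem{EZ2} S. Ervedoza and E. Zuazua, Transmutation techniques and observability for time-discrete approximation schemes of conservative systems, arXiv:1304.7749.

\bibitem{H} Z. Hajjej, Uniformly polynomially stable approximations for a class of second order evolution equations, arXiv:1306.3807.

\bibitem{HZ} A. Haraux and E. Zuazua, Decay estimates for some semilinear damped hyperbolic problems, \emph{Arch. Rational Mech. Anal.} 100 (1988), 191--206.

\bibitem{K} V. Komornik, Rapid boundary stabilization of linear distributed systems, \emph{SIAM J. Control Optim.} 35 (1997), 1591--1613.

\bibitem{PSV} L. Paunonen, D. Seifert and N. Vanspranghe, A non-uniform Datko--Pazy theorem for bounded operator semigroups, arXiv:2409.12764.

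\bibitem{RTT} K. Ramdani, T. Takahashi and M. Tucsnak, Uniformly exponentially stable approximations for a class of second order evolution equations, \emph{ESAIM Control Optim. Calc. Var.} 13 (2007), 503--527.

\bibitem{R} D. L. Russell, Decay rates for weakly damped systems in Hilbert space obtained with control-theoretic methods, \emph{J. Differential Equations} 19 (1975), 344--370.

\bibitem{S} M. Slemrod, A note on complete controllability and stabilizability for linear control systems in Hilbert space, \emph{SIAM J. Control} 12 (1974), 500--508.

\bibitem{U} J. M. Urquiza, Rapid exponential feedback stabilization with unbounded control operators, \emph{SIAM J. Control Optim.} 43 (2005), 2233--2244.

\bibitem{W} M. Wakaiki, The Cayley transform of the generator of a polynomially stable $C_0$-semigroup, arXiv:2103.10553.

\end{thebibliography}

\end{document}
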